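# Partition Weights and Chvátal Rank in Minimum Cost Capacity Installation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Integer capacities are to be bought on the arcs of a complete directed graph with $n$ nodes so that given demands can be routed together. Bienstock, Chopra, Günlük and Tsai studied this problem in the space of the capacity variables. They stated that facet defining partition inequalities have weights below $n$, and they described the polyhedron for three nodes by two rounds of Chvátal–Gomory cuts.

We determine the worst case of both quantities, up to a constant factor in the exponent. The largest weight needed in a facet defining partition inequality is $2^{\Theta(n^2)}$. The lower bound holds with unit demands, so the stated bound is false. The largest Chvátal rank of the capacity formulation is also $2^{\Theta(n^2)}$. Here the lower bound uses half-integral demands with $O(n^2)$ bits each. On the same instances, a single mixed-integer rounding inequality closes the integrality gap of the multicommodity flow formulation.

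## 1 Problem Definition and Results

Let $G=(V,A)$ be the complete directed graph on $V=\{1,\dots,n\}$, and let $m=|A|=n(n-1)$. A rational demand $d_{ij}\ge 0$ must be sent from $i$ to $j$ and may be split among paths. Let $Q(d)$ be the set of capacity vectors $y\in\mathbb R^A_+$ under which all demands can be routed simultaneously. Let $P(d)$ be the convex hull of the integer points of $Q(d)$. The capacity installation problem is to minimize a linear cost over $P(d)$.

Our objective is to find how far two results of Bienstock, Chopra, Günlük and Tsai [5] extend: their bound on the weights of partition inequalities, and their description of $P(d)$ for $n=3$.

The rest of this section fixes notation and states the results. Section 2 constructs partition inequalities with large weights. Section 3 converts large weights into large Chvátal rank, and Section 4 proves the matching upper bound. Section 5 draws consequences for the two formulations compared in [5].

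### 1.1 Metric Inequalities and Chvátal Rank

A *metric* is a vector $w\in\mathbb R^A_+$ with $w_{ik}\le w_{ij}+w_{jk}$ for all distinct $i,j,k$. We put $w_{ii}=0$, and we do not require symmetry. For any $w\ge0$, let $\bar w\le w$ be the metric of shortest path lengths under $w$. By the theorem of Iri [10] and Onaga and Kakusho [12], a vector $y\ge0$ lies in $Q(d)$ exactly when $w\cdot y\ge w\cdot d$ for every metric $w$.

Call the unit vectors $e_a$ and the vectors $e_{ij}+e_{jk}-e_{ik}$ *elementary*. They generate a cone $C$, which is dual to the cone of metrics. Thus

$$Q(d)=(d+C)\cap\mathbb R^A_+. \tag{1}$$

An *extreme metric* is an integer vector with relatively prime entries that spans an extreme ray of the cone of metrics. Let $W(n)$ be the largest entry of an extreme metric on $n$ nodes.

An integer metric $w$ gives the *rounded metric inequality*

$$w\cdot y\ge\lceil w\cdot d\rceil. \tag{2}$$

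It is a *partition inequality* for an ordered partition of $V$ if $w$ is positive only on arcs that go from an earlier class to a later one. Our examples use the partition into single nodes, for which the condition is $w_{ij}=0$ whenever $i>j$. We call such metrics *ordered*.

The Chvátal closure $K^{(1)}$ of a rational polyhedron $K$ is defined by all inequalities $\pi\cdot y\ge\lceil\beta\rceil$, where $\pi$ is integral and $\pi\cdot y\ge\beta$ is valid for $K$. Iterating gives $K^{(k)}$. The *rank* of $K$ is the least $k$ for which $K^{(k)}$ equals the integer hull $K_I$. Let $R(n)$ be the largest rank of $Q(d)$ over all demands on $n$ nodes.

For $w\ge0$, the minimum of $w\cdot y$ over $Q(d)$ is $\bar w\cdot d$. Hence $Q(d)^{(1)}$ is described by $y\ge0$ and the inequalities (2). These are the constraints of the capacity formulation in [5].

### 1.2 Results

Section 2 of [5] leaves open whether the weights in (2) can be bounded in terms of the size of the graph. For facet defining partition inequalities, Claim 2.7 of [5] asserts that an arc from the $i$th class to the $j$th needs weight at most $j-i$.

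**Theorem 1.1**

(a) *For every $d$, the rounded metric inequalities with weights at most $m3^{m/2}$ imply all the others.*

(b) *Let $r\ge1$ be an integer and $n\ge 24r-3$, and let all demands equal 1. Then $P(d)$ has a facet defining partition inequality with relatively prime weights, one of which is at least $4^{r^2}/3$.*

*Moreover, $W(n)=2^{\Theta(n^2)}$.*

Part (a) is a routine determinant estimate. Part (b) shows that its exponent has the right order even for partition inequalities. We also give a counterexample to Claim 2.7 of [5] on five nodes.

For three nodes, [5] describes $P(d)$ by partition inequalities and a total capacity inequality, which is a Chvátal–Gomory cut derived from them. Two rounds therefore suffice in that case. Our main result gives the number of rounds needed in general.

**Theorem 1.2** *For $n\ge4$,*

$$\tfrac12\,W(n-1)\ \le\ R(n)\ \le\ \big(nW(n)\big)^{O(1)}.$$

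*Consequently $R(n)=2^{\Theta(n^2)}$. The lower bound holds for an instance in which one demand is $1/2$ and the others are integers of size at most $2^{O(n^2)}$.*

### 1.3 Earlier Work

Avella, Mattia and Sassano [3] showed that inequalities with metric left-hand sides describe the integer hull of the network loading problem. Agarwal [1] studied the problem on four nodes, and [2] surveys the area. For the cone of symmetric metrics, Avis [4] constructed $2^{\Omega(n^2)}$ extreme rays from distances in unweighted graphs, so their entries are below $n$. Small directed cones are computed in [8]. We know of no earlier exponential lower bound on $W(n)$ or on $R(n)$.

The finiteness of $R(n)$ follows from Cook, Gerards, Schrijver and Tardos [6]. Their general estimate, applied to the matrix of extreme metrics, gives $2^{O(n^6)}$. For comparison, the largest rank of a polytope in $[0,1]^m$ is $\Theta(m^2)$ [7, 13].

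We borrow three ideas. Newman [11] obtained small simplicial complexes with large torsion by building a long chain of doubling gadgets and then identifying vertices. Section 2 follows this plan, but our identifications must also keep all prescribed paths shortest. The induction in Section 3 is the one used for the classical triangle of large rank [14, §23.3]. Section 4 uses the scaling method of Eisenbrand and Schulz [9].

## 2 Partition Inequalities with Large Weights

### 2.1 Extreme Metrics

**Claim 2.1** *We have $W(n)\le3^{m/2}$. Every inequality (2) is implied by those with weights at most $mW(n)$.*

**Proof:** An extreme metric $w$ is orthogonal to $m-1$ linearly independent elementary vectors. Let $B$ be the matrix with these rows. Its signed maximal minors form a nonzero integer vector in the kernel of $B$, which is an integer multiple of $w$. This vector has Euclidean norm $\sqrt{\det BB^T}$, and by Hadamard's inequality that is at most $3^{(m-1)/2}$.

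Any integer metric can be written as $\sum_{i=1}^m\lambda_iw^i$, with $\lambda_i\ge0$ and each $w^i$ extreme. It therefore equals $w^0+\sum_i\lfloor\lambda_i\rfloor w^i$, where $w^0$ is an integer metric with entries at most $mW(n)$. Since rounding up is subadditive, the inequalities (2) for $w^0,\dots,w^m$ imply the given one. □

**Claim 2.2** *Let $w$ be an extreme metric. Let every demand equal $1-\varepsilon$, where $0\le\varepsilon<1/(w\cdot\mathbf 1)$. Then (2) defines a facet of $P(d)$.*

**Proof:** The right-hand side of (2) is $w\cdot\mathbf 1$. By (1), the points $\mathbf 1$ and $\mathbf 1+g$ lie in $P(d)$ for every elementary vector $g$. Taking $m-1$ independent elementary vectors orthogonal to $w$ gives $m$ affinely independent points at which (2) is tight. □

The polyhedron $P(d)$ is full-dimensional, so the inequality of a facet is unique up to scaling. It thus suffices to find ordered extreme metrics with large entries. The case $\varepsilon>0$ shows that these also give facets for which the rounding in (2) matters.

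**Example.** On five nodes, let $w_{ij}=0$ for $i>j$, and let

$$w_{12}=w_{13}=w_{23}=w_{24}=w_{34}=1,\qquad w_{14}=w_{15}=w_{25}=w_{35}=w_{45}=2.$$

The triangle inequalities with $i<j<k$ hold because all forward weights are 1 or 2. The other nontrivial ones say that a weight does not decrease when one end of its interval is moved outward, and these also hold.

The tight inequalities of the second kind force the first five weights to be equal, and likewise the last five. The tight inequality $w_{14}=w_{12}+w_{24}$ fixes the ratio. Hence $w$ is extreme, and it gives a facet with $w_{45}=2$. This contradicts Claims 2.6 and 2.7 of [5].

The argument there lowers the weights across a cut by one and assumes that distances are unchanged for commodities that do not cross it. In the example, lowering the weights of the arcs into node 5 shortens the distance from 1 to 4, by way of node 5.

### 2.2 A Network with Quadratically Many Doublings

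We build a three-layer network in which ties between shortest paths force a certain linear expression to double in absolute value $2r^2$ times. There are $r$ hubs, and each carries out $2r$ doublings. The hubs share their sources and most of their sinks, which keeps the number of nodes linear in $r$.

A *block* $X$ consists of three nodes $X^0,X^1,X^2$, with superscripts read modulo 3. The layers are:

- source blocks $S_0,S_1,\dots,S_{2r}$;
- hub blocks $H_0,\dots,H_{r-1}$;
- sink blocks $T_1,\dots,T_{4r-3}$ and $J_0,\dots,J_r$.

There are $24r-3$ nodes in all. For $0\le s<r$ and $0\le j\le2r$, define

$$
E(s,j)=\begin{cases}J_s& j=0,\\ T_{j+2s}&0<j<2r,\\ J_{s+1}&j=2r,\end{cases}
\qquad\qquad \theta(s,j)=(-2)^{2rs+j}.
$$

Each arc has a *coarse* and a *fine* length. Table 1 lists the arcs, for all $0\le s<r$, $1\le i\le2r$, $0\le j\le2r$, all superscripts $g,h$, and $\eta\in\{-1,0,1\}$. In the table, $\varphi(s,T_t)=2s(s-t+1)$ and $\varphi(s,J_t)=0$.

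| Arc | Coarse length | Fine length |
|---|---|---|
| $S_0^h\to H_s^h$ | $0$ | $0$ |
| $S_i^h\to H_s^{h+\eta}$ | $s(2i-3)$ | $\eta\,\theta(s,i-1)$ |
| $H_s^{g+1}\to E(s,j)^g$ | $\varphi(s,E(s,j))$ | $\theta(s,j)$ |
| $H_s^{g-1}\to E(s,j)^g$ | $\varphi(s,E(s,j))$ | $0$ |

Table 1: Arcs of the network

The length of an arc is $N+5\cdot4^{r^2}\cdot(\text{coarse})+(\text{fine})$, where $N$ is large enough to make all lengths positive. Every path from a source to a sink has two arcs. Coarse lengths are integers, and fine lengths are at most $4^{r^2}$ in absolute value. So of two such paths, one with smaller coarse length is shorter.

**Claim 2.3**

(i) *Fix $s$, $i\ge1$, $g$ and $h$. Let $v=E(s,i)^g$ if $g=h$, and let $v=E(s,i-1)^g$ otherwise. The paths from $S_i^h$ to $v$ through $H_s^{g+1}$ and through $H_s^{g-1}$ are both shortest.*

(ii) *Let $1\le s<r$ and $g\ne h$. The paths from $S_0^h$ to $J_s^g$ through $H_{s-1}^h$ and through $H_s^h$ are both shortest.*

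**Proof:** For (i), we first show that a path through any other hub has larger coarse length. Suppose $v\in T_t$. Then $t-i\in\{2s-1,2s\}$, and a path through hub $s'$ has coarse length

$$s'(2i-3)+2s'(s'-t+1)=2s'^2-(4s\pm1)s'.$$

This quadratic in $s'$ has its minimum at $s\pm\frac14$, so its unique integer minimizer is $s$.

If $v$ is in a $J$ block, there are two cases. When $i=1$ and $v\in J_s$, the only other possible hub is $s-1$, and the coarse length through hub $s'$ is $-s'$. When $i=2r$ and $v\in J_{s+1}$, the only other possible hub is $s+1$, and the coarse length is $(4r-3)s'$. Hub $s$ is better in both cases.

Only the two stated paths reach $v$ through hub $s$. With $\theta=\theta(s,i-1)$, their fine lengths are

$$
\begin{array}{lll}
g=h: & \theta-2\theta & \text{and}\quad -\theta+0,\\
g=h+1: & -\theta+\theta & \text{and}\quad 0+0,\\
g=h-1: & 0+\theta & \text{and}\quad \theta+0.
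\end{array}
$$

The two agree in each case.

In (ii), the stated paths are the only paths between their ends. They have equal length because $\theta(s-1,2r)=\theta(s,0)$. □

**Proposition 2.4** *If $n\ge24r-3$, some ordered extreme metric on $n$ nodes has an entry at least $4^{r^2}/3$.*

**Proof:** Add isolated nodes to reach $n$, and number the nodes so that every arc of Table 1 goes forward. Let $\Lambda$ exceed all finite distances in the network. Then $\delta_{ij}=\min\{\operatorname{dist}(i,j),\Lambda\}$ is a metric. Define

$$w^*_{ij}=\Lambda(j-i)+\delta_{ij}\quad(i<j),\qquad w^*_{ij}=0\quad(i>j).$$

To see that $w^*$ is a metric, let $i<k$. If $i<j<k$, the triangle inequality is inherited from $\delta$. If $j>k$ or $j<i$, then one of $w^*_{ij}$ and $w^*_{jk}$ is at least $\Lambda(k-i+1)\ge w^*_{ik}$. Note also that every shortest path $u\to x\to v$ of the network satisfies $w^*_{ux}+w^*_{xv}=w^*_{uv}$.

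For a vector $w$, put

$$f_w(s,j,g)=w\big(H_s^{g+1},E(s,j)^g\big)-w\big(H_s^{g-1},E(s,j)^g\big),\qquad \sigma_w(s,j)=\sum_g f_w(s,j,g).$$

In $\sigma_{w^*}(0,0)$ everything cancels except the fine lengths, so $\sigma_{w^*}(0,0)=3$.

Write $w^*$ as a positive combination of extreme metrics. One of them, say $w$, has $\sigma_w(0,0)\ne0$. Every defining inequality of the cone that is tight at $w^*$ is also tight at $w$. Thus $w$ is ordered, and the two paths in each pair of Claim 2.3 have the same $w$-length.

Fix $s,i,h$, and add the equations from Claim 2.3(i) over the three values of $g$. The arcs leaving $S_i^h$ cancel, which leaves

$$f_w(s,i,h)+\sum_{g\ne h}f_w(s,i-1,g)=0.$$

Adding over $h$ gives

$$\sigma_w(s,i)=-2\,\sigma_w(s,i-1). \tag{3}$$

By Claim 2.3(ii), for $g\ne h$ we have

$$w(H_s^h,J_s^g)-w(H_{s-1}^h,J_s^g)=w(S_0^h,H_{s-1}^h)-w(S_0^h,H_s^h).$$

Denote the right-hand side by $\gamma_h$. Then $f_w(s,0,g)-f_w(s-1,2r,g)=\gamma_{g+1}-\gamma_{g-1}$. Adding over $g$ gives

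$$\sigma_w(s,0)=\sigma_w(s-1,2r). \tag{4}$$

Equations (3) and (4) yield $\sigma_w(r-1,2r)=4^{r^2}\sigma_w(0,0)$. Here $\sigma_w(0,0)$ is a nonzero integer, and the left-hand side is a sum of three differences of nonnegative weights. Some weight is therefore at least $4^{r^2}/3$. □

Claims 2.1 and 2.2 and Proposition 2.4 prove Theorem 1.1.

**Remark:** For large $N$, the paths of Claim 2.3 remain shortest when directions are ignored. Decomposing the truncated undirected distance in place of $w^*$ gives the same bound $4^{r^2}/3$ for an extreme ray of the cone of symmetric metrics.

## 3 A Lower Bound for the Capacity Formulation

We subdivide an arc of largest weight and place half a unit of demand on its first part. Integer solutions must then waste half a unit of expensive capacity, and Chvátal–Gomory cuts recover the cost of this waste very slowly.

**Proposition 3.1** *Let $n\ge3$ and $W=W(n)$. There are demands $d$ and costs $c\ge0$ on $n+1$ nodes such that*

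(i) *the minimum of $c\cdot y$ over $Q(d)$ is $c\cdot d$;*

(ii) *the minimum over $P(d)$ is $c\cdot d+W/4$;*

(iii) *for every $k$, the minimum over $Q(d)^{(k)}$ is at most $c\cdot d+k/2$.*

*One demand is $1/2$, and the others are integers of size at most $(nW)^{O(1)}$.*

In particular $Q(d)$ has rank at least $W/2$, which is the lower bound of Theorem 1.2.

### 3.1 The Instance

Let $w$ be an extreme metric on $V$ with $w_{uv}=W$. Its entries are relatively prime, so some integer vector $\rho$ satisfies $w\cdot\rho=1$. By subtracting multiples of $We_a-w_ae_{uv}$, we may assume that $0\le\rho_a<W$ for $a\ne(u,v)$. Then $|\rho_{uv}|\le mW$. Set

$$h=\lceil W/2\rceil,\qquad \xi=h\rho-\tfrac12e_{uv},$$

so that $w\cdot\xi\ge0$.

Let $f$ be the sum of all elementary vectors orthogonal to $w$. These vectors span $w^\perp$. Hence every other extreme metric $w'$ has $w'\cdot f\ge1$. With $N=\lceil W\|\xi\|_1\rceil$, the vector $Nf+\xi$ has a nonnegative product with every extreme metric, and so it lies in $C$.

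Choose a positive integer multiple $b$ of $\mathbf 1$ such that $Y=b+Nf$ and $Y+\xi$ are nonnegative. Entries of size $(nW)^{O(1)}$ suffice. By (1),

$$Y\in Q(b)\cap\mathbb Z^A,\qquad Y+\xi\in Q(b),\qquad w\cdot Y=w\cdot b. \tag{5}$$

Now add a node $z$. Let $d$ agree with $b$ on $A$, put $d_{uz}=\frac12$, and give all other new pairs zero demand. For $0\le t\le W$, extend $w$ to the new arcs by

$$w^t_{iz}=w_{iu}+t,\qquad w^t_{zi}=W-t+w_{vi}\qquad(i\in V).$$

This is a metric. The triangle inequalities with $z$ at an end follow from those of $w$. Those with $z$ in the middle read $w_{ij}\le w_{iu}+w_{uv}+w_{vj}$. The cost vector is $c=w^{W/2}$. Since $c$ is a metric, (i) holds.

### 3.2 The Integer Optimum and the Closures

For $y\in\mathbb R^A$, let $\iota(y)$ be the vector on the enlarged graph obtained by moving the entry $y_{uv}$ from $(u,v)$ to both $(u,z)$ and $(z,v)$. The other old arcs keep their entries, and the other new arcs get zero. The map $\iota$ is linear, and $c\cdot\iota(y)=w\cdot y$. If $y\in Q(b)$, then $\iota(y)+\frac12e_{uz}\in Q(d)$.

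By (5), the following are therefore integer points of $Q(d)$:

$$y'=\iota(Y)+e_{uz},\qquad y''=\iota(Y+\xi)+\tfrac12e_{uz}+\tfrac12e_{zv}=\iota(Y+h\rho).$$

**Claim 3.2** *The minimum of $c\cdot y$ over $P(d)$ is $c\cdot d+W/4$.*

**Proof:** Let $p$ be $+1$ on arcs entering $z$, $-1$ on arcs leaving $z$, and 0 elsewhere. The vectors $c\pm\frac W2p$ are the metrics $w^W$ and $w^0$. Every $y\in Q(d)$ thus satisfies

$$c\cdot(y-d)\ge\tfrac W2\,|p\cdot(y-d)|.$$

Since $p\cdot d=\frac12$, the right-hand side is at least $W/4$ when $y$ is integral. The point $y'$ attains the bound, because $c\cdot y'=w\cdot b+W/2$ and $c\cdot d=w\cdot b+W/4$. □

**Claim 3.3** *For $0\le k\le h$, the point $x_k=\iota(Y)+\frac12e_{uz}+\frac k2\iota(\rho)$ lies in $Q(d)^{(k)}$.*

**Proof:** The case $k=0$ follows from (5). Suppose the claim holds for some $k<h$. Let $\pi\cdot y\ge\beta$ be valid for $Q(d)^{(k)}$, with $\pi$ integral. We must show that $\pi\cdot x_{k+1}\ge\lceil\beta\rceil$.

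The point $x_h$ is the midpoint of $y'$ and $y''$, so $\pi\cdot x_h\ge\lceil\beta\rceil$. If $\pi\cdot\iota(\rho)\le0$, then $\pi\cdot x_{k+1}\ge\pi\cdot x_h$, and we are done.

Otherwise $\pi\cdot\iota(\rho)\ge1$. The number $\pi\cdot x_k$ is a multiple of $\frac12$ and is at least $\beta$. Hence

$$\pi\cdot x_{k+1}\ge\pi\cdot x_k+\tfrac12\ge\lceil\pi\cdot x_k\rceil\ge\lceil\beta\rceil.\qquad\square$$

We have $c\cdot x_k=c\cdot d+k/2$, which gives (iii) for $k\le h$. For larger $k$, (iii) follows from (ii). This proves Proposition 3.1.

## 4 A Matching Upper Bound

We now show that no choice of demands gives a rank that is more than polynomial in $nW(n)$. In this section $|\cdot|$ is the Euclidean norm.

We use these standard facts about rational polyhedra [14, Chapter 23]. The Chvátal closure is again a rational polyhedron. It respects inclusion and commutes with integer translations. If $F$ is a face of $K$, then $F^{(k)}=K^{(k)}\cap F$. Also, directly from the definition, every integer matrix $U$ satisfies

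$$U\big(K^{(k)}\big)\subseteq(UK)^{(k)}. \tag{6}$$

### 4.1 Two Auxiliary Estimates

**Claim 4.1** *Let $K\subset\mathbb R^q$ be a rational polytope without integer points, all of whose points have norm at most $B$, where $B\ge1$. Then $K^{(t)}=\emptyset$ for some $t=O(qB^4)$.*

**Proof:** Put

$$\varepsilon=\frac1{8B\sqrt q},\qquad \kappa=\sqrt q+\lceil1/\varepsilon\rceil,\qquad M=2\kappa^2,\qquad \delta=\frac1{2M}.$$

We show that three rounds either empty the polytope or reduce its largest squared norm by at least $\delta$. Since $B^2/\delta=O(qB^4)$, repeating this proves the claim. Suppose instead that some $x\in K^{(3)}$ satisfies $|y|^2<|x|^2+\delta$ for all $y\in K$.

*Case 1: some $x_i$ is at distance at least $\varepsilon$ from $\mathbb Z$.* As $j$ runs from 0 to $\lceil1/\varepsilon\rceil$, the numbers $jx_i$ go around $\mathbb R/\mathbb Z$ at least once, in steps of length at most $\frac12$. So for one such $j$, the integer vector $\pi=\lfloor Mx\rfloor+je_i$ gives $\pi\cdot x$ a fractional part in $(0,\frac12]$.

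Write $\pi=Mx+\eta$, so that $|\eta|\le\kappa$. For $y\in K$,

$$\pi\cdot(y-x)=\frac M2\big(|y|^2-|x|^2-|y-x|^2\big)+\eta\cdot(y-x)<\frac{M\delta}2+\frac{\kappa^2}{2M}=\frac12 .$$

Thus $\pi\cdot y<\lceil\pi\cdot x\rceil$ on $K$. The first round then removes $x$, a contradiction.

*Case 2: some integer point $z$ has $|x-z|\le1/(8B)$.* Then $|z|\le2B$, so $|z\cdot(x-z)|\le\frac14$ and $|x|^2-|z|^2\le\frac38$. For $y\in K$,

$$2z\cdot(y-z)+|y-z|^2=|y|^2-|z|^2<\tfrac38+\delta<1 .$$

Hence $z\cdot(y-z)\le0$ is valid for $K^{(1)}$. On the face $F$ of $K^{(1)}$ where equality holds, we have $|y-z|<1$. Rounding the bounds on each coordinate gives $F^{(1)}\subseteq\{z\}$, and since $z\notin K$ this means $F^{(1)}=\emptyset$.

It follows that $z\cdot(y-z)<0$ on $K^{(2)}$, and so $z\cdot(y-z)\le-1$ on $K^{(3)}$. This again excludes $x$. □

**Claim 4.2** *Let $\Gamma\ge m\ge2$ be integers, and let $K=K_0+D\subseteq\mathbb R^m$. Suppose that $K_0$ is a nonempty rational polytope contained in a ball of radius $\Gamma$ about an integer point. Suppose that $D$ is a full-dimensional cone, and that both $D$ and its dual $D^*$ are generated by integer vectors of norm at most $\Gamma$. Then $K$ has rank at most $\Gamma^{O(1)}$.*

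**Proof:** Translate the center of the ball to the origin. Every point of $K$ is a point of $K_0$ plus a nonnegative combination of at most $m$ generators of $D$. Subtracting integer parts shows that $K_I=\operatorname{conv}(Z)+D$, where $Z$ is the set of integer points of $K$ with norm at most $2\Gamma^2$. Since $D$ is full-dimensional, so is $K_I$.

Each facet of $K_I$ is parallel to $m-1$ independent integer vectors of norm at most $4\Gamma^2$. It therefore has an integer normal in $D^*$ of norm $\Gamma^{O(m)}$. By Carathéodory's theorem and Cramer's rule, a positive multiple of this normal has the form

$$w=\sum_{i=1}^m\mu_ia_i,$$

where the $a_i$ are generators of $D^*$ and the $\mu_i$ are integers with $0\le\mu_i\le\Gamma^{O(m)}$.

*Scaling.* Let $\beta(w)$ be the minimum of $w\cdot y$ over $K_I$. Say that $w$ is *settled* after $k$ rounds if $w\cdot y\ge\beta(w)$ is valid for $K^{(k)}$.

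Obtain $w_1$ from $w$ by replacing each positive $\mu_i$ with $\lceil\mu_i/2\rceil-1$. Then $w=2w_1+w_2$, where $w_2$ combines the $a_i$ having $\mu_i>0$ with coefficients 1 or 2. In particular $|w_2|\le2\Gamma^2$. Repeating this step $O(m\log\Gamma)$ times leads to the zero vector, which is settled from the start. It is therefore enough to show that $w$ is settled $\Gamma^{O(1)}$ rounds after $w_1$.

Suppose $w_1$ is settled after $k$ rounds, and let $z\in Z$ attain $\beta(w_1)$. On $K$ we have $w_2\cdot y\ge-2\Gamma^3$, and also $w_2\cdot z\le4\Gamma^4$. So for $y\in K^{(k)}$,

$$w\cdot(y-z)\ge w_2\cdot(y-z)\ge-6\Gamma^4. \tag{7}$$

Thus $w\cdot y\ge\beta(w)-6\Gamma^4$ is valid for $K^{(k)}$. It remains to raise the right-hand side one unit at a time.

*One unit of progress.* Let $\beta<\beta(w)$ be an integer, and suppose $w\cdot y\ge\beta$ is valid for $K^{(k')}$, where $k'\ge k$. Let $F$ be the face of $K^{(k')}$ on which $w\cdot y=\beta$. We show that $F^{(t)}=\emptyset$ for some $t=\Gamma^{O(1)}$. Then $w\cdot y>\beta$ on $K^{(k'+t)}$, and one more round gives $w\cdot y\ge\beta+1$.

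Let $L$ be the span of the generators $g$ of $D$ with $w\cdot g=0$. Every other generator has $w_2\cdot g\ge1$, because $w$ and $w_2$ are positive combinations of the same $a_i$.

Take $y=y_0+\sum_g\lambda_gg$ in $F$, with $y_0\in K_0$ and $\lambda\ge0$. We have $w\cdot y<w\cdot z$, so (7) gives $w_2\cdot y<w_2\cdot z$. The coefficients $\lambda_g$ with $w\cdot g>0$ therefore sum to at most $6\Gamma^4$. Hence every point of $F$ is within distance $7\Gamma^5$ of $L$.

The set $F+L$ contains no integer point. Indeed, adding large integer multiples of the generators in $L$ to such a point would give an integer point of $K$ with $w$-value $\beta$.

By duality of polyhedral cones, $L^\perp$ is spanned by generators of $D^*$. The lattice $L^\perp\cap\mathbb Z^m$ thus contains $q=\dim L^\perp$ independent vectors of norm at most $\Gamma$. Reducing a triangular basis modulo these vectors gives a lattice basis with norms at most $m\Gamma$.

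Let $U$ have this basis as its rows. Then $U$ has kernel $L$ and maps $\mathbb Z^m$ onto $\mathbb Z^q$. So $UF$ is a rational polytope without integer points, and its points have norm $\Gamma^{O(1)}$. Claim 4.1 and (6) give $F^{(t)}=\emptyset$ with $t=\Gamma^{O(1)}$. □

### 4.2 Arbitrary Demands

**Proposition 4.3** *For every $d$, the rank of $Q(d)$ is at most $(nW(n))^{O(1)}$.*

**Proof:** A *detour* for an arc $a$ is a vector $\chi-e_a$, where $\chi$ is the incidence vector of a simple path from the tail of $a$ to its head. The points of $Q(d)$ are obtained by adding to $d$ a nonnegative combination of unit vectors and detours, in which the detours for each $a$ have total coefficient at most $d_a$.

Call $a$ *heavy* if $d_a\ge m$, and *light* otherwise. Dropping the bound on the total coefficient for every heavy arc gives a polyhedron $K=K_0+D\supseteq Q(d)$. Here $K_0$ consists of $d$ plus the allowed combinations of detours for light arcs, and it lies within distance $nm^2+m$ of $\lfloor d\rfloor$. The cone $D$ is generated by the unit vectors and the detours for heavy arcs.

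A vector $w$ lies in $D^*$ exactly when $w\ge0$ and $w_a=\bar w_a$ for all heavy $a$. Writing $w=\bar w+(w-\bar w)$ shows that $D^*$ is generated by the extreme metrics and the unit vectors of light arcs. So Claim 4.2 applies with $\Gamma=nm^2+m+mW(n)$. Since $Q(d)^{(k)}\subseteq K^{(k)}\cap\mathbb R^A_+$, it remains to show that $K_I\cap\mathbb R^A_+\subseteq P(d)$.

Let $w\cdot y\ge\beta$ be valid for $P(d)$, so that $w\ge0$. As in [3], the inequality $\bar w\cdot y\ge\beta$ is valid too. To see this, take an integer feasible $y$ and move the capacity of each arc onto a shortest path. The result is integral and feasible, and its $w$-cost is $\bar w\cdot y$.

Now take an integer point of $K$. Express its component in $D$ with at most $m$ generators, and replace their coefficients by their fractional parts. The new point is integral, and its $\bar w$-value is no larger. It lies in $Q(d)$, because the detours for each heavy arc now have total coefficient less than $m$.

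Thus $\bar w\cdot y\ge\beta$ is valid for $K_I$. Since $w\ge\bar w$, the inequality $w\cdot y\ge\beta$ is valid for $K_I\cap\mathbb R^A_+$. □

Propositions 3.1 and 4.3, together with Theorem 1.1, prove Theorem 1.2. The upper bound also holds when $G$ is not complete, because deleting arcs amounts to passing to a face of $Q(d)$.

## 5 Consequences for the Two Formulations

### 5.1 Inequalities from Small Partitions

In [5], the total capacity inequality is carried over to large graphs by shrinking the classes of a three-class partition. The same can be done with any inequality that is valid for the integer hull of a shrunken instance. Even partitions with a linear number of classes may achieve almost nothing.

**Corollary 5.1** *There is an $\varepsilon>0$ such that the following holds for all large $n$. Take the $n$-node instance of Proposition 3.1. Add to $Q(d)$ every inequality obtained by shrinking a partition with at most $\varepsilon n$ classes, and then apply up to $2^{\varepsilon n^2}$ rounds of Chvátal–Gomory cuts. The fraction of the integrality gap that is closed is at most $2^{-\varepsilon n^2}$.*

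**Proof:** Shrinking acts on capacity vectors by an integer matrix, which maps $Q(d)$ into the corresponding polyhedron of the shrunken instance. By (6) and Proposition 4.3, all the added inequalities are valid for $Q(d)^{(k)}$ with $k=2^{O(\varepsilon^2n^2)}$.

By Proposition 3.1, the fraction closed is at most $2(k+2^{\varepsilon n^2})/W(n-1)$. Since $W(n-1)\ge2^{n^2/288-O(n)}$ by Proposition 2.4, a small enough $\varepsilon$ works. □

### 5.2 The Multicommodity Flow Formulation

The experiments in [5] found the capacity formulation and the multicommodity flow formulation to be comparable. On our instances, rounding cuts behave very differently in the two.

**Claim 5.2** *For the instance of Proposition 3.1, one mixed-integer rounding inequality closes the integrality gap of the multicommodity flow formulation.*

**Proof:** Let $s_{\rm in}$ and $s_{\rm out}$ be the total unused capacity on the arcs entering and leaving $z$. Flow conservation at $z$ gives $p\cdot y=\frac12+s_{\rm in}-s_{\rm out}$. Mixed-integer rounding of $p\cdot y+s_{\rm out}\ge\frac12$ yields

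$$\tfrac12\,p\cdot y+s_{\rm out}\ge\tfrac12,$$

which is equivalent to $s_{\rm in}+s_{\rm out}\ge\frac12$.

The capacity occupied by flow costs at least $c\cdot d$, since $c$ is a metric. Each unit of unused capacity at $z$ costs at least $W/2$. Hence $c\cdot y\ge c\cdot d+W/4$, which is the integer optimum. □

This cut is a flow-cutset inequality of the general kind that uses arcs in both directions [2, §4.1].

**Remark:** The rank lower bound uses large demands, and its integrality gap is small compared with the total cost. It concerns the number of rounds needed to close that gap, and it gives no large approximation ratio. We have not determined the largest rank when demands are bounded by a polynomial in $n$, or the constants in the exponents of $W(n)$ and $R(n)$.
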